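\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\real{\mathbb{R}}
\def\dist{\mathcal{D}}
\def\one{\mathbf{1}}
\renewcommand{\theenumi}{\roman{enumi}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Backup Lists for Randomized Sensor Selection\\ in Sequential Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center tests $M$ hypotheses sequentially, observing one randomly chosen sensor at a time. It prepares a list of sensors in advance. Up to $t$ sensors then fail, the center learns which ones, and it re-optimizes a stationary policy over the listed survivors. We ask how long the list must be, in the worst case over networks, to keep the decision time within a factor $\gamma$ of the best attainable with all survivors. Decision times are measured to first order as the error probabilities vanish. Let $d=M(M-1)$ for the worst case and average decision times, and $d=M-1$ for the decision time conditioned on one hypothesis. For $\gamma=1$ the answer is exactly $\binom{t+d+1}{d}-1$. For fixed $M$ and $\gamma=1+\varepsilon\le2$, it is of order $(t+1)\min\{t+1,\varepsilon^{-1/2}\}^{d-1}$. For $\gamma\ge2$ and $d\ge2$, its logarithm is $\min\{t,d/\gamma^2\}$, up to factors polylogarithmic in $d$ and an additive $O(\log(d(t+1)))$. We also treat Gaussian sensors and sensors of comparable quality.
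\end{abstract}

\section{INTRODUCTION}

A supervisor with many sources of information rarely needs to consult more than a few of them. This economy is fragile. When one source is lost, the sources that complemented it may have to be replaced as well. A sensor can serve as a replacement only if it has been installed and connected beforehand, so one must decide in advance which sensors to keep available.

Srivastava, Plarre and Bullo~\cite{SPB} study sequential tests in which the sensor is drawn at random at each step. They show that, for two hypotheses, two sensors generically suffice for time-optimality. In closing, they observe that so small a set is vulnerable to failures. They propose to prepare a ranked list and to move to the next best set of sensors when a failure occurs. The length of such a list is left open, and it is the subject of this paper.

Sequential testing with a choice of experiments goes back to Chernoff~\cite{Che}. Adaptive policies are developed further in~\cite{NJ,NV}, and stochastic sensor selection in~\cite{Bai}. Without failures, the number of sensors in an optimal design is bounded by Carath\'eodory's theorem, as in Tsitsiklis's work on decentralized detection~\cite{Tsi}.

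Failure-aware selection has been studied for submodular objectives~\cite{Tzo}, for experimental design~\cite{Whi}, and for controllability~\cite{BJ}. These works optimize a selection against failures. Our requirement is different: after each failure pattern, the list must compete with the whole surviving network.

Our upper bounds rest on a third group of works, in combinatorics and convex geometry. Clarkson~\cite{Cla} bounded the number of optima of a linear program under deletion of constraints. Tuza's set-pair method~\cite{Tuz,NP} bounds the number of elements involved in such systems, and related bounds give Helly theorems with tolerance~\cite{MO}. Agarwal, Har-Peled and Yu~\cite{AHY} made geometric approximations robust to deletions by peeling. Barvinok~\cite{Bar} bounded the number of points needed for a coarse approximation of a convex body. The main new ingredients here are constructions of sensor networks that match the resulting bounds.

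We use the model and asymptotic criteria of Section~\ref{sec:setup}, with $t$ and $d$ as in the abstract. The contributions are the following.
\begin{enumerate}
\item Exact optimality requires, in the worst case, exactly $\binom{t+d+1}{d}-1$ sensors. For two hypotheses and the worst case or average decision time, the two sensors of~\cite{SPB} become $(t+1)(t+4)/2$.
\item For fixed $M$, we find the optimal length up to a constant factor for every slowdown $1+\varepsilon\le2$. It becomes linear in $t$ once $t$ exceeds $\varepsilon^{-1/2}$.
\item For growing $M$, we find the logarithm of the optimal length up to a constant factor for each fixed slowdown, and up to logarithmic terms for all slowdowns $\gamma\ge2$. Lists of polynomial length can guarantee a slowdown of order $\sqrt d$, and no better.
\item For a fixed slowdown and scalar Gaussian sensors, $M$ takes the place of $M(M-1)$. For sensors of comparable quality, quasi-polynomial length suffices, and it can be necessary.
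\end{enumerate}

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:prelim} collects the tools for the upper bounds. Section~\ref{sec:networks} builds the networks used for the lower bounds. The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes.

\section{PROBLEM SETUP}\label{sec:setup}

The model is that of~\cite{SPB}, with failures added.
\begin{enumerate}
\item There are $M\ge2$ hypotheses $H_0,\dots,H_{M-1}$ and a finite set $S$ of sensors.
\item Under $H_k$, sensor $s$ returns observations with density $f_s^k$. Observations are conditionally independent, and the Kullback-Leibler distances $\dist(f_s^k,f_s^j)$ are finite.
\item An observation of sensor $s$ takes time $T_s>0$.
\item At most $t$ sensors fail before the test begins, and the fusion center knows which ones.
\item At each step the center draws a working sensor from a stationary distribution $q$. It runs the multi-hypothesis sequential probability ratio test (MSPRT) of~\cite{BV}.
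\end{enumerate}

The \emph{rate vector} of sensor $s$ has coordinates
\[
a_s(k,j)=\dist(f_s^k,f_s^j)/T_s,\qquad k\ne j.
\]
The coordinates with a common first index $k$ form \emph{row} $k$. Let $p_s=q_sT_s/(q\cdot T)$ be the share of time given to sensor $s$, and put $a(p)=\sum_sp_sa_s$. The map $q\mapsto p$ is a bijection of the probability simplex that preserves supports.

The pairs (sensor, observation) are independent and identically distributed. Apply the sample size formula of~\cite{BV} to these pairs, and then apply Wald's identity. As the common threshold parameter $\alpha$ of the MSPRT tends to zero, the decision time $T_d$ satisfies
\begin{equation}\label{eq:time}
\frac{\mathbb E[T_d\,|\,H_k]}{|\log\alpha|}\to g^k(a(p)),\quad
g^k(a)=\frac1{\min_{j\ne k}a(k,j)},
\end{equation}
whenever the right side is finite. We set $1/0=\infty$. In~\cite{SPB} the minimum over $j$ is taken separately for each sensor. That expression agrees with~\eqref{eq:time} for $M=2$, but is only an upper bound for $M>2$. We use~\eqref{eq:time}.

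The cost $g$ is one of the three considered in~\cite{SPB}:
\begin{enumerate}
\item the \emph{conditioned} decision time $g^k$, for a fixed $k$;
\item the \emph{worst case} decision time $\max_kg^k$;
\item the \emph{average} decision time $\frac1M\sum_kg^k$.
\end{enumerate}
We keep only the $m$ rows on which $g$ depends. Thus $m=1$ in the first case and $m=M$ otherwise, and rate vectors have
\[
d=m(M-1)
\]
coordinates. The first two costs both equal $1/\min_ca(c)$. Every cost is nonincreasing and homogeneous of degree $-1$. Statements apply to all three costs unless we say otherwise.

For $A\subseteq S$, let $\tau(A)$ be the minimum of $g(a(p))$ over $p$ supported on $A$, with $\tau(\emptyset)=\infty$. Given a \emph{slowdown} $\gamma\ge1$, a set $B\subseteq S$ is a \emph{$(t,\gamma)$-list} if
\begin{equation}\label{eq:list}
\tau(B\setminus F)\le\gamma\,\tau(S\setminus F)\quad\text{whenever }|F|\le t.
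\end{equation}
Let $N(M,t,\gamma)$ be the least integer such that every network with $M$ hypotheses, of any size, has a $(t,\gamma)$-list of at most that length.

Call a sensor $s$ \emph{critical} if, for some $F$ with $|F|\le t$,
\begin{equation}\label{eq:critical}
\tau(S\setminus(F\cup\{s\}))>\gamma\,\tau(S\setminus F).
\end{equation}
Every $(t,\gamma)$-list contains every critical sensor. All our lower bounds count critical sensors.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Prescribing the Kullback-Leibler rates}

The definitions of $\tau$ and of criticality make sense for arbitrary nonnegative vectors $a_s$. The next lemma lets us use such vectors in lower bounds.

\begin{lemma}[Realization]\label{lem:real}
Every strictly positive vector is the rate vector of a sensor with a finite alphabet and positive probabilities. Moreover, a sensor that is critical for given nonnegative vectors remains critical for all sufficiently close positive vectors.
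\end{lemma}
\begin{IEEEproof}
We may assume that all $M$ rows are prescribed, filling any missing rows with ones. For $c=(k,j)$, consider a bit that equals one with probability $1/2$ under $H_k$, with probability $e^{-L}$ under $H_j$, and with probability $1/L$ otherwise. Its vector $b_c$ of Kullback-Leibler distances has coordinate $c$ equal to $L/2+O(1)$, and all other coordinates $O(\log L)$. Hence $2b_c/L$ tends to the unit vector $e_c$ as $L\to\infty$.

For large $L$, a given positive vector therefore equals $\sum_c\omega_cb_c$ with all $\omega_c>0$. It is realized by the sensor that draws $c$ with probability proportional to $\omega_c$, reports $c$ and the corresponding bit, and takes time $1/\sum_c\omega_c$.

The function $1/g$ is continuous on the closed orthant. So $1/\tau(A)$ is continuous in the rate vectors, and~\eqref{eq:critical} is an open condition.
\end{IEEEproof}

For example, in a network with $t+1$ copies of each unit vector, every sensor is critical. Hence, for every $\gamma$,
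\begin{equation}\label{eq:trivial}
N(M,t,\gamma)\ge d(t+1).
\end{equation}

\subsection{Ranked sets of sensors}

A sequence of pairs of sets $(A_i,F_i)$ is a \emph{skew $(b,t)$-system} if $|A_i|\le b$, $|F_i|\le t$, $A_i\cap F_i=\emptyset$, and $A_i\cap F_j\ne\emptyset$ for $i<j$. Such a system has at most $\binom{t+b}{b}$ pairs~\cite{Fra}. The following consequence is due to Tuza's method~\cite{Tuz,NP}. We include the argument.

\begin{lemma}[Size of the union]\label{lem:union}
In a skew $(b,t)$-system,
\[
\Big|\bigcup_iA_i\Big|\le\sum_{i=1}^b\binom{t+i}{i}=\binom{t+b+1}{b}-1.
\]
\end{lemma}
\begin{IEEEproof}
We use induction on $b$, the case $b=0$ being trivial. Pass to a minimal subsystem with the same union. Then each $A_i$ has an element $x_i$ that lies in no other $A_j$. There are at most $\binom{t+b}{b}$ of these elements.

Put $A_i'=A_i\setminus\{x_i\}$, and choose a minimal index set $I$ such that the $A_i'$, $i\in I$, cover $\bigcup_iA_i'$. For distinct $i,j\in I$, the set $A_i'\setminus A_j'$ is nonempty. For $j\in I$, obtain $F_j'$ from $F_j$ by replacing each $x_i\in F_j$, $i\in I$, by an element of $A_i'\setminus A_j'$.

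Then $F_j'$ misses $A_j'$. If $i<j$ are in $I$, an element of $A_i\cap F_j$ either lies in $A_i'$ and is kept, or is $x_i$ and is replaced by an element of $A_i'$. So $(A_i',F_i')_{i\in I}$ is a skew $(b-1,t)$-system, and induction completes the proof.
\end{IEEEproof}

\begin{lemma}[Ranked lists]\label{lem:ranked}
Suppose that every nonempty $A\subseteq S$ has a nonempty subset $A'$ with $|A'|\le b$ and $\tau(A')\le\gamma\tau(A)$. Then there is a $(t,\gamma)$-list of length at most $\binom{t+b+1}{b}-1$.
\end{lemma}
\begin{IEEEproof}
Rank the nonempty sets of at most $b$ sensors by increasing $\tau$, breaking ties in a fixed way. For $F\ne S$, let $A(F)$ be the first set disjoint from $F$. Then $\tau(A(F))\le\gamma\tau(S\setminus F)$, so the union of the $A(F)$ over $|F|\le t$ is a $(t,\gamma)$-list.

Write the distinct sets that occur as $A_1,A_2,\dots$ in rank order, with $A_i=A(F_i)$. If $i<j$, then $A_i$ meets $F_j$ by the definition of $A(F_j)$. Lemma~\ref{lem:union} applies.
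\end{IEEEproof}

\subsection{Kernels}

For a set $V$ of sensors, put $\sigma_V(y)=\max_{s\in V}y\cdot a_s$. A subset $W\subseteq V$ is a \emph{$\gamma$-kernel} of $V$ if $\sigma_V(y)\le\gamma\sigma_W(y)$ for all $y\ge0$. By separation, each $a_s$ with $s\in V$ is then coordinatewise at most $\gamma$ times a convex combination of the rate vectors of $W$. The next lemma uses the peeling idea of~\cite{AHY}.

\begin{lemma}[Peeling]\label{lem:peel}
If every nonempty subset of $S$ has a $\gamma$-kernel of size at most $K$, then there is a $(t,\gamma)$-list of length at most $(t+1)K$.
\end{lemma}
\begin{IEEEproof}
For $i=0,\dots,t$, let $W_i$ be a kernel of the sensors not yet chosen, and let $B=\bigcup_iW_i$. If the sensors run out, $B=S$ is a list. Otherwise, a set $F$ with $|F|\le t$ misses some $W_i$. Given a policy on $S\setminus F$, replace each sensor outside $B$ by its dominating convex combination in $W_i$. No coordinate of $a(p)$ decreases by more than a factor $\gamma$.
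\end{IEEEproof}

\begin{lemma}[Nets]\label{lem:net}
Let $V\subset\real^b$ be finite and $0<\delta<1$. Some $W\subseteq V$ with $|W|\le(1+2/\delta)^b$ satisfies
\[
\max_{w\in W}|y\cdot w|\ge(1-\delta)\max_{v\in V}|y\cdot v|\quad\text{for all }y.
\]
In particular, for nonnegative vectors, $W$ is a $(1-\delta)^{-1}$-kernel.
\end{lemma}
\begin{IEEEproof}
Use the norm on the span of $V$ whose unit ball is the convex hull of $\pm V$. Take a maximal $\delta$-separated subset $W$ of $V$. Comparing volumes bounds $|W|$. Every $v\in V$ is within $\delta$ of some $w\in W$, so $|y\cdot v|\le|y\cdot w|+\delta\max_{v'\in V}|y\cdot v'|$.
\end{IEEEproof}

The tradeoff in the next lemma is of the kind found by Barvinok~\cite{Bar}. Nonnegativity permits a short proof.

\begin{lemma}[Coarse kernels]\label{lem:coarse}
For each integer $1\le b\le d$, every nonempty set $V$ of sensors has a $5\sqrt{d/b}$-kernel of size at most $2(5d)^b$.
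\end{lemma}
\begin{IEEEproof}
Ignore coordinates that vanish on all of $V$. Let $\bar a$ maximize $\sum_c\log a(c)$ over the convex hull of the rate vectors. First-order optimality gives $\sum_ca_s(c)/\bar a(c)\le d$ for all $s\in V$.

Put into $W$ at most $d+1$ sensors whose convex hull contains $\bar a$. For each set of $b$ coordinates, add a $2$-kernel of the projection of $V$ on these coordinates. By Lemma~\ref{lem:net}, $|W|\le d+1+(5d)^b\le2(5d)^b$.

Let $\lambda=\sqrt{d/b}$, $y\ge0$ and $s\in V$. The coordinates with $a_s(c)\le\lambda\bar a(c)$ contribute at most $\lambda\sigma_W(y)$ to $y\cdot a_s$. There are at most $d/\lambda=\lambda b$ other coordinates. Split them into at most $2\lambda$ groups of size at most $b$. Each group contributes at most $2\sigma_W(y)$. Hence $y\cdot a_s\le5\lambda\sigma_W(y)$.
\end{IEEEproof}

\section{NETWORKS WITH MANY CRITICAL SENSORS}\label{sec:networks}

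Failures change the price, in time, of information about each pair of hypotheses. In both constructions below, few failures can produce many different price vectors, and each price vector has its own best sensor.

\subsection{Triangular networks}

Number the coordinates $1,\dots,d$ and write $a_s=v_s/T_s$. Sensor $s$ has \emph{level} $i$ if $v_s(i)=1$, $v_s(c)=0$ for $c>i$, and $0\le v_s(c)\le1/(4d)$ for $c<i$. Let $A$ be a set of such sensors that contains every level. Define its \emph{price vector} $y$ recursively by
\begin{equation}\label{eq:price}
y_i=\min_{s\in A\text{ of level }i}\Big(T_s-\sum_{c<i}v_s(c)y_c\Big).
\end{equation}
Let $Y_k$ be the sum of $y$ over row $k$. Put
\[
\Psi(y)=\frac1M\Big(\sum_k\sqrt{Y_k}\Big)^2
\]
for the average cost, and $\Psi(y)=\sum_cy_c$ for the other two.

\begin{lemma}[Decision time of a triangular network]\label{lem:tri}
If $y\in[1/2,2]^d$, then $\tau(A)=\Psi(y)$. If, in addition, the minimizer in~\eqref{eq:price} is unique at every level, then removing any of these $d$ minimizers strictly increases $\tau$.
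\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:price}, $y\cdot a_s\le1$ for all $s\in A$, with equality exactly for the minimizers. For the average cost, let $u(k,j)$ be proportional to $Y_k^{-1/2}$. For the other costs, let $u=\one$. In either case we can scale $u$ to lie in $[1,2]^d$. For every positive vector $a$,
\begin{equation}\label{eq:dual}
g(a)\,(y\cdot a)\ge\Psi(y),
\end{equation}
with equality exactly when $a$ is proportional to $u$. This is immediate for $g(a)=1/\min_ca(c)$. For the average cost, use $y\cdot a\ge\sum_kY_k/g^k(a)$ and the Cauchy-Schwarz inequality. Thus $\tau(A)\ge\Psi(y)$.

Choose a minimizer $s_i$ at each level and solve $\sum_ix_iv_{s_i}=u$. The unique solution satisfies
\[
x_c=u(c)-\sum_{i>c}x_iv_{s_i}(c),
\]
so $x_c\in[1/2,2]$ by downward induction. Also, $\sum_ix_iT_{s_i}=y\cdot u$. Time shares proportional to $x_iT_{s_i}$ therefore give $a(p)=u/(y\cdot u)$, whose cost is $\Psi(y)$.

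By the equality cases, every optimal policy uses only minimizers and has $a(p)=u/(y\cdot u)$. If the minimizers are unique, it is the policy just constructed, and it uses all $d$ of them.
\end{IEEEproof}

We tune a sensor to a vector $w$ of earlier prices as follows. Let $\eta=1/(8d)$. For $w\in[0,2]^{i-1}$, the sensor with
\begin{equation}\label{eq:tuned}
v=(\eta w,1,0,\dots,0),\qquad T=1+\tfrac\eta2\|w\|^2
\end{equation}
has level $i$. When the earlier prices are $w'$, its term in~\eqref{eq:price} is
\begin{equation}\label{eq:bid}
1-\tfrac\eta2\|w'\|^2+\tfrac\eta2\|w-w'\|^2.
\end{equation}
Note that $\frac\eta2\|w'\|^2\le1/4$ for $w'\in[0,2]^{i-1}$.

\subsection{Networks from codes}

\begin{lemma}[Code networks]\label{lem:code}
Let $\mathcal Z$ be a family of sets of $\ell$ coordinates with the following properties:
\begin{enumerate}
\item distinct members share fewer than $\ell/\gamma$ coordinates;
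\item each member has equally many coordinates in every row that it meets;
\item there is a family $\mathcal U$ of sets of coordinates such that, for each $z\in\mathcal Z$, deleting at most $t$ suitable members of $\mathcal U$ leaves exactly $z$ uncovered.
\end{enumerate}
Then $N(M,t,\gamma)\ge|\mathcal Z|$. Property iii) holds whenever $\ell\le t$.
\end{lemma}
\begin{IEEEproof}
For the last assertion, let $\mathcal U$ consist of all singletons.

Take a sensor with rate vector $\one_z$ for each $z\in\mathcal Z$, and a fast sensor with rate vector $L\one_U$ for each $U\in\mathcal U$. Fix $z$, and fail the fast sensors specified in iii). Suppose $z$ meets $\rho$ rows. Put $\kappa=\rho/M$ for the average cost, and $\kappa=1$ otherwise.

Divide a time share $L^{-1/2}$ equally among the surviving fast sensors, and give the rest to sensor $z$. As $L\to\infty$, the rates tend to one on $z$ and to infinity elsewhere. So the cost tends to $\kappa$.

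Without sensor $z$, every policy has mean rate at most $\theta$ over the coordinates of $z$, where $\theta<1/\gamma$ does not depend on $L$. By ii), the minima of the $\rho$ rows also have mean at most $\theta$. By convexity of $1/x$, the cost is at least $\kappa/\theta>\gamma\kappa$. Hence all sensors $z$ are critical for large $L$.
\end{IEEEproof}

We obtain such families from $\ell$ disjoint \emph{blocks} of $Q$ coordinates each. A \emph{word} picks one coordinate from every block. Words satisfy ii) if no row meets two blocks. They also satisfy ii) if each block lies in a row and all rows contain equally many blocks.

Let $h=\lceil\ell/\gamma\rceil$. At most $\binom\ell hQ^{\ell-h}$ words agree with a given word in $h$ or more blocks. For $Q\ge e\gamma$, the greedy (Gilbert-Varshamov) construction therefore gives a family satisfying i) with
\begin{equation}\label{eq:GV}
|\mathcal Z|\ge Q^h\Big/\binom\ell h\ge\Big(\frac Q{e\gamma}\Big)^{\ell/\gamma}.
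\end{equation}

\section{OPTIMAL BACKUP LISTS}\label{sec:main}

Scenario I allows no slowdown. Scenario II allows a small slowdown, with $M$ fixed. In Scenario III the number of hypotheses grows, and in Scenario IV the sensors are restricted. Subscripts on $O$ and $\Theta$ show what the constants depend on. Without subscripts, the constants are absolute.

\subsection{Scenario I (Exact optimality)}

\begin{theorem}[Length of an exactly optimal list]\label{thm:exact}
For all $M\ge2$ and $t\ge0$,
\[
N(M,t,1)=\binom{t+d+1}{d}-1.
\]
This length is necessary for all networks whose rate vectors lie in a certain nonempty open set.
\end{theorem}
\begin{IEEEproof}
For the upper bound we verify the hypothesis of Lemma~\ref{lem:ranked} with $b=d$ and $\gamma=1$. If $\tau(A)=\infty$, any singleton will do. Otherwise, let $a^*$ be the rate vector of an optimal policy on $A$. Minimize $\sum_sx_s$ subject to $\sum_{s\in A}x_sa_s=a^*$ and $x\ge0$. A basic optimal solution has at most $d$ nonzero entries, and its sum lies in $(0,1]$. Normalizing it gives a policy with rates at least $a^*$.

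For the lower bound, take one sensor for each string $\beta=(\beta_1,\dots,\beta_i)$ of nonnegative integers with $1\le i\le d$ and $\sum_c\beta_c\le t$. The number of strings is
\[
\sum_{i=1}^d\binom{t+i}{i}=\binom{t+d+1}{d}-1.
\]

We define these sensors, together with vectors $y^\beta\in[3/4,2]^i$ that are distinct for distinct strings, by induction on $i$. The empty string has the empty vector. Choose $\delta_i\in(0,1/(t+1)]$ such that
\begin{equation}\label{eq:delta}
t\delta_i<\tfrac\eta2\|w-w'\|^2
\end{equation}
for the vectors $w,w'$ of any two distinct strings of length $i-1$. For $\beta$ of length $i$, let $w$ be the vector of $(\beta_1,\dots,\beta_{i-1})$. Sensor $\beta$ is the sensor~\eqref{eq:tuned}, with $\delta_i\beta_i$ added to its processing time. Put
\[
y^\beta=\big(w,\;1-\tfrac\eta2\|w\|^2+\delta_i\beta_i\big).
\]
These vectors are again distinct and lie in $[3/4,2]^i$.

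Fix a string $\beta$ of length $d$, and fail the set
\[
F_\beta=\{(\beta_1,\dots,\beta_{i-1},b):1\le i\le d,\ 0\le b<\beta_i\}.
\]
It has $\sum_i\beta_i\le t$ elements. We claim that $S\setminus F_\beta$ has price vector $y^\beta$, and that the unique minimizer at level $i$ is $(\beta_1,\dots,\beta_i)$.

Suppose this holds below level $i$, and let $w'$ be the vector of earlier prices. By~\eqref{eq:bid}, the term of sensor $(\beta_1,\dots,\beta_{i-1},b)$ is $1-\frac\eta2\|w'\|^2+\delta_ib$. Among the survivors, it is smallest exactly at $b=\beta_i$. By~\eqref{eq:delta}, a sensor with any other prefix has a term larger than $1-\frac\eta2\|w'\|^2+t\delta_i$. This proves the claim.

By Lemma~\ref{lem:tri}, all nonempty prefixes of $\beta$ are critical. Every string can be padded with zeros to length $d$, so every sensor is critical. Lemma~\ref{lem:real} completes the proof.
\end{IEEEproof}

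The ranking in Lemma~\ref{lem:ranked} does not depend on $t$, so these lists are nested. One ordering of the sensors serves every $t$. It also serves when the number of failures is not bounded in advance.

\begin{corollary}[Independent failures]\label{cor:random}
Fix $M$, and let the sensors fail independently with a fixed probability $\phi\in(0,1)$. Require the surviving part of the list to be exactly optimal with probability at least $1-\delta$. As $\delta\to0$, the worst case length of the shortest such list is $\Theta_{M,\phi}(\log^d(1/\delta))$.
\end{corollary}
\begin{IEEEproof}
Start with $F=\emptyset$. In each round, inspect the sensors of $A(F)$ until a failed one is found, and add it to $F$. If none is found, $A(F)$ is optimal among all survivors, and we stop. We also stop if $F=S$. Each round is the last with conditional probability at least $(1-\phi)^d$. So the list for $t$ failures is optimal except with probability at most $(1-(1-\phi)^d)^{t+1}$.

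Conversely, suppose a list for the network of Theorem~\ref{thm:exact} omits a prefix of $\beta$. It is suboptimal whenever $F_\beta$ fails and the $d$ prefixes of $\beta$ survive. This has probability at least $\phi^t(1-\phi)^d$. Choosing $t$ of order $\log(1/\delta)$ in each case gives the result.
\end{IEEEproof}

\subsection{Scenario II (Small slowdown)}

\begin{theorem}[Length of a nearly optimal list]\label{thm:near}
For all $t\ge0$ and $0<\varepsilon\le1$,
\[
N(M,t,1+\varepsilon)=\Theta_M\big((t+1)\min\{t+1,\varepsilon^{-1/2}\}^{d-1}\big).
\]
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:exact} gives the upper bound $O_M((t+1)^d)$. By~\cite{AHV}, every finite subset of $\real^d$ has a subset of size $O_d(\varepsilon^{-(d-1)/2})$ that preserves its width in every direction within a factor $1+\varepsilon$. Apply this to all coordinatewise sign changes of the rate vectors of a set $V$. Let $W$ consist of the sensors from which the selected points arise.

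In a direction $y\ge0$, the full set has width $2\sigma_V(y)$, and the selected set has width at most $2\sigma_W(y)$. So $W$ is a $(1+\varepsilon)$-kernel, and Lemma~\ref{lem:peel} gives the other upper bound.

For the lower bound, put $J=\lfloor t/2\rfloor+1$ and
\[
K=\max\Big\{1,\Big\lfloor\min\Big\{1+\frac t{2d},\frac1{6d\sqrt\varepsilon}\Big\}\Big\rfloor\Big\}.
\]
Let $G=\{1+b/K:0\le b<K\}$. For each $c<d$ and each $T\in G$, take a sensor with $v=e_c$ and processing time $T$. For each $w\in G^{d-1}$, take $J$ copies of the level $d$ sensor~\eqref{eq:tuned}. We show that each such copy $s$ is critical.

Fail the other $J-1$ copies and, for each $c<d$, the level $c$ sensors with $T<w_c$. There are at most $t/2+(d-1)(K-1)\le t$ failures. The price vector is $(w,1-\frac\eta2\|w\|^2)$.

If $K=1$ or $d=1$, removing $s$ leaves no sensor of level $d$, and $\tau$ becomes infinite. Otherwise, by~\eqref{eq:bid}, removing $s$ raises $y_d$ by $\eta/(2K^2)$ and leaves the other prices unchanged. On $[1/2,2]^d$, both forms of $\Psi$ satisfy $\partial\log\Psi/\partial y_d\ge1/(2d)$. By Lemma~\ref{lem:tri}, $\tau$ grows by a factor of at least
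\[
\exp\Big(\frac1{32d^2K^2}\Big)>1+\varepsilon.
\]
Hence $N\ge JK^{d-1}$, which has the stated order.
\end{IEEEproof}

\subsection{Scenario III (Many hypotheses)}

For an integer $D\ge1$, put $\bar t=\min\{t+1,D\}$ and
\[
E(D,t)=\log(t+1)+\log\binom{D+\bar t}{\bar t}.
\]
The second term is $\Theta(\bar t\log(2D/\bar t))$.

\begin{theorem}[Tradeoff between length and slowdown]\label{thm:many}
Let $d\ge2$ and $t\ge0$, and write $N=N(M,t,\gamma)$. The following statements hold.
\begin{enumerate}
\item For each $\gamma>1$, $\log N=\Theta_\gamma(E(d,t))$.
\item There are absolute constants $c,C>0$ such that, for all $\gamma\ge2$,
\begin{align*}
\log N&\ge c\min\Big\{\frac t{\log^2\gamma},\frac d{\gamma^2}\Big\},\\
\log\frac N{t+1}&\le C\Big(1+\min\Big\{t,\frac d{\gamma^2}\Big\}\Big)\log d.
\end{align*}
\item For $\gamma=5\sqrt d$, $N\le10d(t+1)$. If $d\ge4$ and $t\ge\sqrt d$, then $N\ge(\sqrt d/2)^{\sqrt d/(2\gamma)}$ for every $\gamma\ge1$.
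\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with i). If $t+1\le d$, the upper bound follows from Theorem~\ref{thm:exact}. Otherwise it follows from Lemmas~\ref{lem:peel} and~\ref{lem:net}, with $\delta=1-1/\gamma$.

The bound~\eqref{eq:trivial} accounts for the term $\log(t+1)$. It also settles the cases $t=0$ and $d<12\gamma$. In the remaining cases, put $\ell_0=\min\{t,\lfloor d/(12\gamma)\rfloor\}\ge1$. If $\ell_0\le m$, form $\ell_0$ blocks of $\lfloor m/\ell_0\rfloor$ whole rows each. Otherwise, form $\lfloor\ell_0/m\rfloor$ equal blocks of the largest possible size in each row.

In both cases there are $\ell\in[\ell_0/2,\ell_0]$ blocks of size $Q\ge d/(2\ell_0)$. Lemma~\ref{lem:code} and~\eqref{eq:GV} give
\begin{equation}\label{eq:fixed}
\log N\ge\frac{\ell_0}{2\gamma}\log\frac d{6\gamma\ell_0}.
\end{equation}
Here $\ell_0=\Theta_\gamma(\bar t)$, and the argument of the last logarithm is at least $2$. So the right side is $\Theta_\gamma(\bar t\log(2d/\bar t))$.

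We turn to the upper bound in ii). Theorem~\ref{thm:exact} gives $N\le(d+1)^{t+1}$. For $\gamma\ge5$, Lemmas~\ref{lem:peel} and~\ref{lem:coarse} give $N\le2(t+1)(5d)^b$ with $b=\lceil25d/\gamma^2\rceil$. For $2\le\gamma<5$, Lemmas~\ref{lem:peel} and~\ref{lem:net} give $N\le(t+1)5^d$.

For the lower bound in ii), a few failures must expose many coordinates. We use a direct product encoding, in the spirit of~\cite{ABNNR}. Choose $Q=2^r\in[16\gamma,32\gamma)$. If $t=0$ or $Q>M-1$, the minimum in ii) is bounded by an absolute constant, and $N\ge2$ suffices. Otherwise, place $\lfloor(M-1)/Q\rfloor$ blocks of size $Q$ in each row. This gives $\ell\ge d/(2Q)$ blocks. Label the coordinates of each block by $\{0,1\}^r$, and let
\[
n_0=\big\lfloor\min\{e^{t/(4r^2)},\,2^{8\ell/Q}\}\big\rfloor.
\]

By Hoeffding's inequality, two random strings in $\{0,1\}^t$ agree in more than a fraction $(1+1/r)/2$ of the positions with probability at most $e^{-t/(2r^2)}$. By a union bound, there are $n_0$ strings for which no pair agrees that often. Fix them.

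Give each block $i$ a tuple $I_i$ of $r$ positions, all drawn independently and uniformly from $\{1,\dots,t\}$. A string $x$ determines the word $z(x)$ that picks the label $x|_{I_i}$ in block $i$. Two of our strings pick the same label in a given block with probability at most $((1+1/r)/2)^r\le e/Q$. By the Chernoff bound, they do so in at least $16\ell/Q$ blocks with probability at most
\[
(e^2/16)^{16\ell/Q}\le2^{-16\ell/Q}.
\]
Hence, for some choice of tuples, all pairs of words share fewer than $16\ell/Q\le\ell/\gamma$ coordinates.

It remains to check property iii) of Lemma~\ref{lem:code}. For a position $u$ and a bit $b$, let $U_{u,b}$ contain label $\xi$ of block $i$ whenever $I_i(\nu)=u$ and $\xi_\nu=b$ for some $\nu$. Let $\mathcal U$ consist of these $2t$ sets and the set of coordinates outside the blocks. Given $x$, delete the $t$ sets $U_{u,x_u}$. The remaining sets cover label $\xi$ of block $i$ exactly when $\xi\ne x|_{I_i}$. So exactly $z(x)$ is uncovered, and $N\ge n_0$.

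Since also $N\ge2$, we have $N^2\ge2n_0$. The claim follows because $r=O(\log\gamma)$ and $8\ell/Q\ge d/(256\gamma^2)$.

The upper bound in iii) follows from Lemmas~\ref{lem:peel} and~\ref{lem:coarse} with $b=1$. For the lower bound, take a prime $Q\in(\sqrt d/2,\sqrt d]$ and $\ell=Q\le t$ blocks of size $Q$. Place them in distinct rows if $m=M$, and in the single row if $m=1$. Use as words the graphs of the polynomials over $\mathbb F_Q$ of degree less than $h=\lceil Q/\gamma\rceil$. Two of these $Q^h$ words share at most $h-1<\ell/\gamma$ coordinates. Lemma~\ref{lem:code} gives $N\ge Q^h$.
\end{IEEEproof}

By i), as long as $t<d$, a constant slowdown reduces the logarithm of the exact length by at most a constant factor. By iii) with $t=\lceil\sqrt d\,\rceil$, lists whose length is bounded by a fixed polynomial in $d$ and $t$ cannot guarantee a slowdown of smaller order than $\sqrt d$.

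\subsection{Scenario IV (Restricted sensors)}

A sensor is \emph{scalar Gaussian} if its observation is a real Gaussian variable whose variance does not depend on the hypothesis. A network is \emph{$R$-balanced} if all its rates $a_s(k,j)$ lie in $[1,R]$. Let $N_G$ and $N_R$ be the analogues of $N$ for these two classes.

\begin{theorem}[Gaussian sensors]\label{thm:gauss}
For the worst case or average cost, $M\ge4$, $t\ge0$ and $\gamma>1$,
\[
\log N_G(M,t,\gamma)=\Theta_\gamma(E(M,t)).
\]
\end{theorem}
\begin{IEEEproof}
Write $a_s(k,j)=(x_s(k)-x_s(j))^2$, where $x_s\in\real^M$ is the rescaled vector of means. We use the theorem of Batson, Spielman and Srivastava~\cite{BSS}: for vectors $z_s\in\real^b$ there are weights $\omega_s\ge0$, of which $O_\gamma(b)$ are nonzero, such that
\[
\sum_sz_sz_s^\top\preceq\sum_s\omega_sz_sz_s^\top\preceq\gamma\sum_sz_sz_s^\top.
\]
Given a policy $p$, take $z_s=\sqrt{p_s}\,(x_s,1)$. The left inequality gives $\sum_s\omega_sp_sa_s\ge a(p)$, and the right one gives $\sum_s\omega_sp_s\le\gamma$. So Lemma~\ref{lem:ranked} applies with $b=O_\gamma(M)$. This proves the upper bound for $t+1\le M$.

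For larger $t$, apply Lemma~\ref{lem:net} to the vectors $x_s$ of any set of sensors, with $1-\delta=\gamma^{-1/2}$. By separation, each $x_s/\sqrt\gamma$ lies in the convex hull of $\pm W$. By convexity of the square, $W$ gives a $\gamma$-kernel. It has size $e^{O_\gamma(M)}$, and Lemma~\ref{lem:peel} completes the upper bound.

For the lower bound, form the $d'=\lfloor M/2\rfloor$ pairs $\{H_{2c},H_{2c+1}\}$, $0\le c<d'$. All variances equal one. For a set $Z$ of pairs, consider the sensor with mean $\sqrt2$ under $H_{2c}$ for $c\in Z$, and mean zero otherwise. Within pair $c$, its Kullback-Leibler distance is $\one_Z(c)$ in both directions. Add one sensor with mean $\lfloor k/2\rfloor$ under $H_k$ and processing time $1/L$. It has rate zero within each pair, and rate at least $L/2$ on every other coordinate.

With this sensor present, repeat the constructions of~\eqref{eq:trivial} and of Lemma~\ref{lem:code}, using pairs in place of coordinates and singletons for $\mathcal U$. A word of $\ell$ pairs exposes one coordinate in each of $2\ell$ rows, so the proof of Lemma~\ref{lem:code} applies for any arrangement of blocks. Thus~\eqref{eq:trivial} and~\eqref{eq:fixed} hold for $N_G$ with $d'$ in place of $d$. Finally, $E(d',t)=\Theta(E(M,t))$.
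\end{IEEEproof}

\begin{theorem}[Sensors of comparable quality]\label{thm:balanced}
Let $\gamma>1$ and $R\ge1$. The following statements hold.
\begin{enumerate}
\item For all $M$ and $t$, $N_R(M,t,\gamma)\le\binom{t+b+1}{b}$, where $b=\lceil2R(1-1/\gamma)^{-2}\ln(2d)\rceil$.
\item If $R>16\gamma$, $M$ is large enough in terms of $R$ and $\gamma$, and $\log_2d\le t\le d$, then
\[
\log N_R(M,t,\gamma)=\Theta_{R,\gamma}\Big(\log d\,\log\frac{2t}{\log_2d}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use the sampling argument of~\cite{LY}. Draw $b$ sensors independently according to $p$, and average their rate vectors. By the Chernoff bound, a given coordinate falls below $1/\gamma$ times its mean with probability at most
\[
\exp\big(-(1-1/\gamma)^2b/(2R)\big)\le1/(2d).
\]
So some sample is good for all coordinates, and Lemma~\ref{lem:ranked} gives i). The upper bound in ii) follows.

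For the lower bound, put $\ell=\lfloor(\log_2d)/100\rfloor$ and $Q=\lfloor t/\ell\rfloor+1$. Take $\ell$ groups of $Q$ \emph{basic} sensors, whose rates are independent fair bits. A word now picks one basic sensor from each group. By~\eqref{eq:GV}, there is a family $\mathcal Z$ of words, any two agreeing in fewer than $\ell/4$ groups, with
\[
|\mathcal Z|\ge(Q/(4e))^{\ell/4}\ge(2t/\log_2d)^{\ell/4}.
\]
For $z\in\mathcal Z$, let $X_z(c)$ be the sum of the rates of its $\ell$ basic sensors at coordinate $c$. Add a sensor $z$ whose rate is one where $X_z(c)<\ell/8$, and zero elsewhere.

We have $X_z(c)=0$ with probability $2^{-\ell}$. Conditioned on this event, $X_{z'}(c)$ is a sum of between $3\ell/4$ and $\ell$ fair bits, for each $z'\ne z$ in $\mathcal Z$. By Hoeffding's inequality, it is below $\ell/8$ with probability at most $e^{-\ell/8}$.

We claim that the bits can be fixed so that, in every row and for all distinct $z,z'\in\mathcal Z$, at least $\frac12(M-1)2^{-\ell}$ coordinates have $X_z=0$, and at most $2(M-1)2^{-\ell}e^{-\ell/8}$ of these have $X_{z'}<\ell/8$. Indeed, $(M-1)2^{-\ell}e^{-\ell/8}\ge d^{1/3}$ for large $M$. By the Chernoff bound, each requirement fails with probability at most $\exp(-d^{1/3}/8)$. There are only $\exp(O(\log^2d))$ requirements.

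Fix $z$, and fail the $\ell(Q-1)\le t$ basic sensors outside it. Give half the time to sensor $z$, and divide the other half equally among the surviving basic sensors. Then every rate is at least $1/16$. Without sensor $z$, averaging over the coordinates with $X_z=0$ shows that every row has minimum at most $4e^{-\ell/8}$, under any policy.

Now replace every rate vector $a$ by $\one+(R-1)a$. By Lemma~\ref{lem:real}, this gives an $R$-balanced network. With sensor $z$, the optimal cost is at most $16/R$. Without it, the cost is at least $1/(1+4Re^{-\ell/8})$, which exceeds $16\gamma/R$ for large $M$. Hence every $z\in\mathcal Z$ is critical.
\end{IEEEproof}

For fixed $R$ and $\gamma$, balanced networks therefore have lists of length polynomial in $M$ against $O(\log M)$ failures. If $R>16\gamma$, the worst case length against $M-1$ failures is $M^{\Theta_{R,\gamma}(\log M)}$.

\section{NUMERICAL EXAMPLES}\label{sec:examples}

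Table~\ref{tab:len} evaluates Theorem~\ref{thm:exact} for the worst case and average costs.

\begin{table}[ht]
\caption{Worst case length of an exactly optimal list}\label{tab:len}
\centering
\begin{tabular}{c|c|c|c|c|c}
 & $t=0$ & $t=1$ & $t=2$ & $t=3$ & $t=4$\\\hline
$M=2$ & 2 & 5 & 9 & 14 & 20\\\hline
$M=3$ & 6 & 27 & 83 & 209 & 461\\\hline
$M=4$ & 12 & 90 & 454 & 1819 & 6187
\end{tabular}
\end{table}

Table~\ref{tab:ex} shows why two disjoint pairs of sensors do not suffice for two hypotheses and one failure. Its rate vectors are $v_s/T_s$. By Lemma~\ref{lem:real}, the zeros can be replaced by small positive numbers.

\begin{table}[ht]
\caption{Five sensors that are all critical for one failure}\label{tab:ex}
\centering
\begin{tabular}{c|c|c|c|c|c}
Sensor & 1 & 2 & 3 & 4 & 5\\\hline
$v_s$ & $(1,0)$ & $(1,0)$ & $(0,1)$ & $(0,1)$ & $(0.1,1)$\\\hline
$T_s$ & 1 & 2 & 1 & 1.02 & 1.15
\end{tabular}
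\end{table}

We apply Lemma~\ref{lem:tri} with the worst case cost. With no failure, the unique optimal pair is $\{1,3\}$, with cost $2$. If sensor 3 fails, it is $\{1,4\}$, with cost $2.02$. If sensor 1 fails, it is $\{2,5\}$, with cost $2.95$. In the last case, the loss of sensor 1 also displaces sensor 3, which is still working.

\section{CONCLUSIONS}\label{sec:concl}

We have determined the worst case length of an exactly optimal backup list for stationary randomized sensor selection, under the first-order decision time criteria. We have also found how a permitted slowdown shortens the list: up to constants for fixed $M$ and $\gamma\le2$, and on the logarithmic scale for growing $M$.

The results bear on adaptive selection as well. Chernoff-type policies attain all $M$ optimal conditioned decision times simultaneously, to first order~\cite{Che,NV}. A list for such a policy is a list for each conditioned cost, and the union of $M$ such lists is enough. Up to a factor $M$, its worst case length is therefore the one found here with $d=M-1$.

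Theorem~\ref{thm:many}.ii) leaves logarithmic gaps, and for Gaussian sensors we have not determined the tradeoff when $\gamma$ grows with $M$. Failures that are not announced to the fusion center, and error probabilities that do not vanish, are outside the scope of these results.

\end{document}
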